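# Population Wasserstein Barycenters in Less Than One Transport Solve per Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the population Wasserstein barycenter of a random probability measure on $n$ points, given an arbitrary cost matrix and a stream of samples. Accuracy $\varepsilon$ requires order $\varepsilon^{-2}$ samples. The best known total complexity, $\widetilde O(n^2/\varepsilon^2)$, pays for one nearly linear time transport solve per sample. We show that the samples can share this work. Our first algorithm uses $O(\varepsilon^{-2}\log n)$ samples and $\widetilde O(n^2/\varepsilon^{3/2})$ operations on words of logarithmic length, provided that $n$ exceeds a fixed power of $1/\varepsilon$. It rests on a method that solves $m$ coupled transport problems with a common cost matrix in time proportional to $\sqrt m$. When only arithmetic operations are counted, a second algorithm needs $n^{2+o(1)}/\varepsilon$ operations for $\varepsilon\ge n^{-0.16}$, and it improves on $n^2/\varepsilon^2$ down to $\varepsilon=n^{-0.62}$. Neither algorithm makes any assumption on the distribution.

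---

A population Wasserstein barycenter of a random measure $\xi\in\Delta^n$ is a minimizer of the expected transport cost $F(r)=\mathbb E\,\mathcal W(r,\xi)$. The law of $\xi$ is accessible only through samples, and each value of $\mathcal W$ is a linear program with $n^2$ variables. For images, $n$ is the number of pixels, so the case of large $n$ and moderate accuracy is of particular interest.

Tiapkin, Gasnikov and Dvurechensky [1] wrote this problem as a stochastic saddle-point problem and solved it by Kernel Mirror Descent. They assume that the measures are positive and that an optimal potential function lies in a ball of radius $\overline R$ in a reproducing kernel Hilbert space with kernel bounded by $\kappa^2$. Stochastic mirror descent [2, 3] needs neither assumption, but it solves a transport problem for every sample. With the $\widetilde O(n^2)$ transport solver of van den Brand et al. [4], its total cost is $\widetilde O(n^2/\varepsilon^2)$, the best bound we know of. Offline methods, such as the $\widetilde O(mn^2/\varepsilon)$ algorithm of Dvinskikh and Tiapkin [5] for $m$ measures, do not improve on it.

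A faster solver for a single transport problem cannot help much. Already for $\xi$ supported on two point masses, finding a barycenter amounts to finding the bias of a coin, which takes $\Omega(\varepsilon^{-2})$ samples. Any method that reads the cost matrix once per sample therefore takes $\Omega(n^2/\varepsilon^2)$ time. This suggests the following question.

*Can a population barycenter be computed, for an arbitrary cost matrix and an arbitrary distribution, in less time than it takes to read the cost matrix once per sample?*

We show that it can. The table takes $\|C\|_\infty=1$ and a constant confidence level.

| Method | Samples | Total complexity | Conditions |
|---|---|---|---|
| Kernel Mirror Descent [1] | $\widetilde O(n\kappa^2\overline R^2/\varepsilon^2)$ | $\widetilde O(n^3\kappa^4\overline R^4/\varepsilon^4)$ | kernel, positivity |
| Mirror descent [2, 3] with [4] | $O(\varepsilon^{-2}\log n)$ | $\widetilde O(n^2/\varepsilon^2)$ | none |
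| **Theorem 2** | $O(\varepsilon^{-2}\log n)$ | $\widetilde O(n^2/\varepsilon^{3/2})$, word RAM | $n\ge\varepsilon^{-K}$, $K$ an absolute constant |
| **Theorem 3** | $\widetilde O(\varepsilon^{-2})$ | $n^{2+o(1)}/\varepsilon$, arithmetic | $\varepsilon\ge n^{-0.16}$ |

Several ingredients come from earlier work. Cuturi [6] observed that Sinkhorn iterations for many histograms are matrix products. Liu [7], and later Bernstein and Chen [8], answered batches of matching queries by fast matrix multiplication. They incur overheads polynomial in $1/\varepsilon$, which we cannot afford because our batch has only about $\varepsilon^{-2}$ members. Our first algorithm adds violated constraints to a random sample, following Clarkson [9] and Assadi [10]. Its dyadic monitoring of slacks is modeled on [4], and its balance between lazy and batched updates on [11]. The new element is a regularizer built from random walks of length five. It guarantees that a step of relative size $\theta$ along the regularization path requires inspecting only an $\widetilde O(\theta^2)$ fraction of the constraints. The second algorithm combines the box-simplex solver of [12] with the localization scheme of [13].

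**Notation.** We write $[n]=\{1,\dots,n\}$ with $n\ge2$, $\Delta^n$ for the probability simplex, and $\mathbf 1$ for the vector of ones. The function $d(z)=\sum_i z_i\log z_i$ is $1$-strongly convex on the simplex in $\|\cdot\|_1$. The symbol $\widetilde O$ hides powers of $\log(n/(\varepsilon\sigma))$. We assume $0\le C_{ij}\le1$ and $0<\varepsilon,\sigma\le 1/2$. For a general nonnegative cost, replace $\varepsilon$ by $\varepsilon/\|C\|_\infty$.

## 1 Preliminaries

### 1.1 Background on optimal transport

**Transport cost and its dual.** For $r,c\in\Delta^n$, let $\mathcal W(r,c)$ be the minimum of $\langle C,X\rangle$ over $X\ge0$ with $X\mathbf 1=r$ and $X^\top\mathbf 1=c$. By duality,
$$\mathcal W(r,c)=\max\{\langle u,r\rangle-\langle v,c\rangle:\ u,v\in[0,1]^n,\ u_i-v_j\le C_{ij}\}.\tag{1}$$
To obtain the box, take any optimal pair and replace $v_j$ by $\max_i(u_i-C_{ij})$. Shift both vectors so that $\min_jv_j=0$, and then replace $u_i$ by $\min_j(C_{ij}+v_j)$. By (1), $\mathcal W(\cdot,c)$ is convex and $1$-Lipschitz in $\|\cdot\|_1$.

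**Approximate barycenters.** We call $r\in\Delta^n$ an *$\varepsilon$-barycenter* if $F(r)\le\min F+\varepsilon$. This is what the duality gap in [1] certifies about the returned measure. We do not construct a potential function on all of $\Delta^n$. The passage from samples to the population uses the standard stability argument of [14].

**Lemma 1.** *Let $l(\cdot,c)$ be convex and $L$-Lipschitz in $\|\cdot\|_1$ on $\Delta^{n'}$, and put $\mathcal L(z)=\mathbb E\,l(z,\xi)$. Let $\hat z$ minimize $\frac1m\sum_kl(z,c_k)+\lambda d(z)$, where the $c_k$ are independent copies of $\xi$. Then*
$$\mathbb E\,\mathcal L(\hat z)\le\min\mathcal L+\lambda\log n'+\frac{2L^2}{\lambda m}.$$

*Proof.* Let $\hat z'$ be the minimizer after $c_1$ is replaced by an independent copy. Strong convexity at both minimizers gives $\lambda\|\hat z-\hat z'\|_1^2\le\frac{2L}m\|\hat z-\hat z'\|_1$. Hence
$$\mathbb E\,\mathcal L(\hat z)=\mathbb E\,l(\hat z',c_1)\le\mathbb E\,l(\hat z,c_1)+2L^2/(\lambda m).$$
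By symmetry, $\mathbb E\,l(\hat z,c_1)$ is the expected empirical loss of $\hat z$, which is at most $\min\mathcal L+\lambda\log n'$. ∎

### 1.2 Models of computation

The *arithmetic model*, used in [1, 3, 5], charges one unit for each operation on real numbers, including $\exp$ and $\log$. The *word RAM* works with words of $O(\log n)$ bits and reads real inputs to that precision.

Let $\mathrm{MM}(n,m)$ be the arithmetic cost of multiplying an $n\times n$ matrix by an $n\times m$ matrix. We use two known results.

* **(M1)** Zero-one matrices of sizes $n\times n^{0.1}$ and $n^{0.1}\times n$ can be multiplied over the integers in $\widetilde O(n^2)$ word RAM time [15, 16].
* **(M2)** $\mathrm{MM}(n,m)=n^{2+o(1)}$ for $m\le n^{0.321}$, and the exponent of square multiplication is below $2.372$ [17]. Splitting into square blocks gives $\mathrm{MM}(n,m)=O(n^2m^{0.372}+n^{1.372}m)$.

## 2 Dual representation

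Let $y=(u_k,v_k)_{k\in[m]}\in[0,1]^{2mn}$ collect the potentials of $m$ transport problems. A *triple* $e=(k,i,j)\in\mathcal E=[m]\times[n]^2$ has *slack*
$$s_e(y)=C_{ij}+v_{kj}-u_{ki}\in[-1,2].$$
For $A\subseteq\mathcal E$, let $Y(A)$ be the set of points of the cube with $s_e\ge0$ for all $e\in A$. We consider the problem
$$G^*=\min_{y\in Y(\mathcal E)}G(y).\tag{2}$$

We call $G$ *$B$-regular* if it has the following properties:

* it is convex and $2$-Lipschitz in $\|\cdot\|_\infty$;
* its second derivative in every direction of unit $\ell_\infty$ norm is at most $B$;
* its gradient can be computed to inverse polynomial accuracy in time $\widetilde O(mn)$.

For measures $c_k$ with weights $w\in\Delta^m$, the relevant objective is
$$G(y)=\sum_kw_k\langle v_k,c_k\rangle+\lambda\log\sum_ie^{-\bar u_i/\lambda},\qquad\bar u=\sum_kw_ku_k.\tag{3}$$
It is $B$-regular for $B\ge1/\lambda$. Define $r(y)\in\Delta^n$ by $r(y)_i\propto e^{-\bar u_i/\lambda}$.

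**Lemma 2.** *Let $\hat r$ minimize $\hat F(r)=\sum_kw_k\mathcal W(r,c_k)+\lambda d(r)$. For $G$ as in (3) and $y\in Y(\mathcal E)$, we have $\|\hat r-r(y)\|_1^2\le2(G(y)-G^*)/\lambda$.*

*Proof.* By (1) and the minimax theorem, $\hat F(\hat r)=-G^*$. Again by (1),
$$\hat F(\hat r)\ge\langle\bar u,\hat r\rangle-\sum_kw_k\langle v_k,c_k\rangle+\lambda d(\hat r)=-G(y)+\lambda\,\mathrm{KL}(\hat r\,\|\,r(y)).$$
Apply Pinsker's inequality. ∎

**Standing assumptions.** Until the end of Section 3.2, $B\ge\max\{128,m,\log_2n\}$ is a power of two and $G$ is $B$-regular. The entries of $C$ are multiples of $1/B$ and take $q$ distinct values. We set
$$T=B^5=2^H,\qquad\nu=1/T,\qquad\zeta=B^{-10},\qquad\delta=B^{-11},\qquad h=B^{K_1+16}.$$
Here $K_1$ is the absolute integer constant of Lemma 5, which does not depend on $h$. We assume $n\ge B^{K_0}$, where the absolute constant $K_0$ is chosen last.

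A *grid point* is a point of the cube with coordinates in $\delta\mathbb Z$. A *scale* is one of the $H+2$ numbers $\nu,2\nu,4\nu,\dots,2$.

### 2.1 A regularizer built from random walks

A *walk* for $e=(k,i,j)$ is a sequence of five triples
$$(k,i,j_1),\ (k,i_1,j_1),\ (k,i_1,j_2),\ (k,i_2,j_2),\ (k,i_2,j).$$
When $y$ changes, the change of $s_e$ equals the alternating sum of the changes of these five slacks. A *random walk* has independent uniform indices $j_1,i_1,j_2,i_2$. A walk is *$\rho$-short at $y$* if all five slacks are at most $\rho$.

A *probe* $\pi$ consists of a uniform triple and $h^6$ independent random walks for it. Draw $nh^3$ independent probes. Let $A^\circ$ consist of their triples and all triples on their walks, so that $|A^\circ|\le6nh^9$. On $Y(A^\circ)$ define
$$g_\pi(y)=\min_{\text{walks }w\text{ of }\pi}\ \sum_{f\in w}\sqrt{s_f(y)+\nu},\qquad\phi_\pi=-\log g_\pi,$$
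and let $\Psi$ be the average of the $\phi_\pi$.

Each $g_\pi$ is concave with values in $[5\sqrt\nu,5\sqrt3]$. Thus $\Psi$ is convex, is nonincreasing in every slack, and has oscillation at most $\frac12\log(3/\nu)$. For $A\supseteq A^\circ$ put
$$f_\mu=G+\mu\Psi,\qquad V_\mu(A)=\min_{Y(A)}f_\mu.$$

To *repair $y$ by $a\ge0$* means to replace every $u_{ki}$ by $\max\{u_{ki}-a,0\}$. This makes every slack that was at least $-a$ nonnegative. It decreases no slack, so it increases $f_\mu$ by at most $2a$.

### 2.2 Bounds for the movement of the dual variables

We measure movement by the Jensen gap
$$J_\pi(y,y')=\tfrac12\phi_\pi(y)+\tfrac12\phi_\pi(y')-\phi_\pi\big(\tfrac{y+y'}2\big)\ge0,$$
and write $J(y,y')$ for its average over the probes. Convexity of $G$ gives
$$\mu J(y,y')\le\tfrac12\big(f_\mu(y)+f_\mu(y')\big)-V_\mu(A)\qquad\text{for }y,y'\in Y(A).\tag{4}$$

**Lemma 3.** *Let $\pi$ be a probe with triple $e$, let $y,y'\in Y(A^\circ)$, and write $J_\pi=J_\pi(y,y')$.*

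*(a) We have $|\phi_\pi(y)-\phi_\pi(y')|\le4\sqrt{J_\pi}+5J_\pi$.*

*(b) If $J_\pi\le1/49$, then $|s_e(y)-s_e(y')|\le12\sqrt{J_\pi}\,g_\pi(y)^2$.*

*Proof.* Let $g,g',\bar g$ be the values of $g_\pi$ at $y$, $y'$ and their midpoint, so that $\bar g=e^{J_\pi}\sqrt{gg'}$. Let the walk $w$ attain $\bar g$. For $f\in w$, let $x_f,x_f',\bar x_f$ be the values of $\sqrt{s_f+\nu}$ at the three points. Then
$$\bar x_f^2-\tfrac14(x_f+x_f')^2=\tfrac14(x_f-x_f')^2\qquad\text{and}\qquad\bar x_f\le\bar g.$$
Consequently
$$\bar g\ \ge\ \sum_{f\in w}\frac{x_f+x_f'}2+\sum_{f\in w}\frac{(x_f-x_f')^2}{8\bar g}\ \ge\ \frac{g+g'}2+\sum_{f\in w}\frac{(x_f-x_f')^2}{8\bar g}.\tag{5}$$

Dropping the last sum gives $J_\pi\ge\log\cosh\frac12(\phi_\pi(y)-\phi_\pi(y'))$. Since $\log\cosh x\ge\frac25\min\{x^2,|x|\}$, part (a) follows.

Inequality (5) also gives $\sum_f(x_f-x_f')^2\le8\bar g^2(1-e^{-J_\pi})\le8\bar g^2J_\pi$. By the alternating sum identity,
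$$|s_e(y)-s_e(y')|\le\sum_{f\in w}|x_f-x_f'|(x_f+x_f')\le2\sqrt{8J_\pi}\,\bar g^2.$$
If $J_\pi\le1/49$, part (a) gives $\bar g^2\le g^2\exp(4\sqrt{J_\pi}+7J_\pi)\le e^{5/7}g^2$. Since $2\sqrt8\,e^{5/7}<12$, part (b) follows. ∎

Part (b) bounds the change of $s_e$ in terms of the shortest walk, even when $s_e$ itself is large. This will allow us to monitor whole rectangles of triples. The next lemma shows that a constraint set that is nearly sufficient for one value of $\mu$ remains so for a nearby value, with an error of second order.

**Lemma 4.** *Let $\mu=(1+\theta)\mu'$ with $0<\theta\le1/5$. If $V_\mu(\mathcal E)-V_\mu(A)\le\mu\theta^2$, then $V_{\mu'}(\mathcal E)-V_{\mu'}(A)\le40\mu'\theta^2$.*

*Proof.* Let $y$ attain $V_\mu(\mathcal E)$ and let $y'$ attain $V_{\mu'}(A)$. It suffices to bound $x=(f_{\mu'}(y)-f_{\mu'}(y'))/\mu'$. By (4), $J(y,y')\le x/2$. Averaging Lemma 3(a) over the probes gives
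$$|\Psi(y)-\Psi(y')|\le4\sqrt{x/2}+5x/2.$$
Therefore
$$x=\frac{f_\mu(y)-f_\mu(y')}{\mu'}+\theta\big(\Psi(y')-\Psi(y)\big)\le2\theta^2+\Big(\frac x4+8\theta^2\Big)+\frac x2,$$
and so $x\le40\theta^2$. ∎

## 3 Algorithms

We solve (2) by decreasing $\mu$ in $\widetilde O(1/\theta)$ stages while keeping only a sparse set of constraints. The main cost is finding the violated ones. Each stage begins with a pass over all triples, which takes $\widetilde O(qn^2)$ time by matrix multiplication. The rest of the stage inspects $\widetilde O(\theta^2mn^2)$ triples individually. Balancing the two costs gives $\widetilde O(n^2\sqrt{mq})$.

### 3.1 Subroutines

**Lemma 5 (sparse problems).** *There is an absolute constant $K_1$ with the following property. If $B\le h\le n^{1/6}$, $A\supseteq A^\circ$ and $\mu\le2B^2$, then a grid point $y\in Y(A)$ with $f_\mu(y)\le V_\mu(A)+\zeta$ can be found in time $B^{K_1}(|A|+nh^9)$.*

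*Proof.* Extend $\sqrt{s+\nu}$ to $s<0$, and $-\log x$ to $x<\sqrt\nu$, by their tangent lines. On the whole cube, $\phi_\pi$ is then a maximum of $h^6$ convex functions. These are nonincreasing in the slacks, and their first and second derivatives in directions of unit $\ell_\infty$ norm are bounded by $B^{O(1)}$.

It suffices to minimize
$$f_\mu(y)+2\max\Big\{0,\ \max_{e\in A}(-s_e(y))\Big\}$$
over the cube to accuracy $\zeta/2$. Indeed, this minimum is at most $V_\mu(A)$, and the penalty pays for a repair. Rounding $u$ down and $v$ up to the grid then preserves feasibility and costs at most $2\delta\le\zeta/2$.

Replace every maximum $\max_aF_a$ by $\gamma\log\sum_ae^{F_a/\gamma}$, with $\gamma=\zeta/(40B^3)$. The objective changes by at most $\zeta/4$. The second directional derivative of such an expression is at most $\max_aF_a''+\max_a(F_a')^2/\gamma$. So the smoothed objective has second derivatives at most $L=B^{O(1)}$.

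Apply the Frank–Wolfe method [18] on the cube. Suppose a step has size $\alpha$ and uses a gradient with $\ell_1$ error $\beta$. It changes an optimality gap $\Gamma$ to at most $(1-\alpha)\Gamma+\alpha\beta+L\alpha^2/2$. Hence $B^{O(1)}$ steps reach accuracy $\zeta/4$, and $O(\log n)$ bits of precision suffice. Each step costs $\widetilde O(|A|+nh^9)$, and $\log n\le B$. ∎

**Covers.** A *cover* of $y$ is drawn as follows, separately for each $k\in[m]$ and each scale $\rho$. Let $E=\{(i,j):s_{(k,i,j)}(y)\le\rho\}$.

1. Draw columns $b_1,\dots,b_h$, rows $a_1,\dots,a_h$, and $h^3$ pairs from $[n]^2$, all uniformly and independently.
2. Label row $i$ by the least $p$ with $(i,b_p)\in E$. Label column $j$ by the least $p'$ with $(a_{p'},j)\in E$. Use the label $0$ if there is no such index.
3. Each pair of nonzero labels defines a rectangle in $[n]^2$. *Mark* it if it contains a drawn pair that belongs to $E$.

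A triple is *$\rho$-covered* if it lies in a marked rectangle of scale $\rho$ for its index $k$. A cover is drawn in time $nB^{O(1)}$, after which this property can be tested in constant time.

A triple is *$\rho$-linked at $y$* if a random walk for it is $\rho$-short with probability at least $h^{-6}$.

**Lemma 6.** *Fix $y$ and $\rho$. In expectation over the cover:*

*(a) at most $3mn^2/h$ triples have slack at most $\rho$ and are not $\rho$-covered;*

*(b) at most $mn^2/h$ triples are $\rho$-covered and not $\rho$-linked.*

*Proof.* Fix $k$. A row containing $xn$ pairs of $E$ gets label $0$ with probability $(1-x)^h$, and $x(1-x)^h\le1/h$. The same holds for columns. So the zero labels account for at most $2n^2/h$ pairs of $E$ in expectation. Given the labels, a rectangle containing $xn^2$ pairs of $E$ stays unmarked with probability $(1-x)^{h^3}$. Each of the $h^2$ rectangles thus contributes at most $n^2/h^3$. This proves (a).

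Suppose $(i,j)$ lies in the rectangle $(p,p')$, marked because of the drawn pair $(i_1,j_2)$. Then the walk with $j_1=b_p$ and $i_2=a_{p'}$ is $\rho$-short. There are $h^5$ choices of $p$, $p'$ and the index of the drawn pair, and each fixed choice gives a uniformly random walk. A triple that is not linked is therefore covered with probability at most $h^5h^{-6}$. This proves (b). ∎

Given $y$ and a cover of it, call $e$ *exceptional* if $s_e(y)<0$, or if there is a scale $\rho\ge s_e(y)$ for which $e$ is not $\rho$-covered. Put $\bar q=\min\{q,m\}$.

**Lemma 7.** *For a grid point $y$ with a cover, all exceptional triples can be listed in time $\widetilde O(\bar qn^2+mZ)$, where $Z$ is their number.*

*Proof.* If $m\le q$, test every triple. Otherwise define matrices $U$ and $U'$ with a common inner index $\iota$ of two kinds.

* For $\iota=k$, put $U_{i\iota}=u_{ki}-\delta$ and $U'_{\iota j}=-v_{kj}$.
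* For $\iota=(k,\rho,p)$ with $0\le p\le h$, use the labels belonging to $(k,\rho)$. Put $U_{i\iota}=u_{ki}+\rho$ if row $i$ has label $p$. Put $U'_{\iota j}=-v_{kj}$ if $p$ and the label of column $j$ do not define a marked rectangle.

All other entries are $-\infty$. Some triple $(k,i,j)$ is exceptional exactly when $\max_\iota(U_{i\iota}+U'_{\iota j})\ge C_{ij}$.

The finite entries of $U$ take at most $4/\delta$ values $x$. For each of the $q$ cost values $z$, multiply the zero-one matrices with entries $\mathbb 1[U_{i\iota}=x]$ and $\mathbb 1[x+U'_{\iota j}\ge z]$ over the inner index $(\iota,x)$. The inner dimension is $B^{O(1)}\le n^{0.1}$, so (M1) applies. For each $(i,j)$ whose entry in the product for $z=C_{ij}$ is positive, test all $m$ triples. ∎

**Monitors.** A *monitor* created at $y$ keeps its own copy of each marked rectangle $I\times I'$ of a cover of $y$. To *update* it at a point $y'$, process each nonempty rectangle as follows. Let $k$ and $\rho$ be its index and scale. Put $\alpha_i=u'_{ki}-u_{ki}$ and $\beta_j=v'_{kj}-v_{kj}$, and let $\omega$ be a median of $(\beta_j)_{j\in I'}$.

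1. Delete from $I$ every $i$ with $|\alpha_i-\omega|>\rho/8$.
2. Then delete from $I'$ every $j$ with $|\beta_j-\omega|>\rho/4$.

Deletions are permanent, and every triple that leaves the rectangle is *reported*. An update costs $nB^{O(1)}$ plus the number of reports. Since the slack of $(k,i,j)$ has changed by $\beta_j-\alpha_i$, two properties hold.

* **(P1)** Every remaining triple satisfies $|s_e(y')-s_e(y)|\le3\rho/8$.
* **(P2)** At least half of the reported triples satisfy $|s_e(y')-s_e(y)|>\rho/8$.

For a deleted row, (P2) follows from the definition of a median. For a deleted column, the inequality holds for every row that survived the first step.

### 3.2 Finite support case

For $0<t<T$, let $\ell(t)$ be the largest power of two dividing $t$. Let $\ell(0)=T$.

**Theorem 1.** *Under the standing assumptions, Algorithm 1 always returns $y\in Y(\mathcal E)$ with $G(y)\le G^*+1/B$. With restarts, its expected word RAM time is*
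$$\widetilde O\Big(n^2\sqrt{m\min\{q,m\}}\Big).$$

> **Algorithm 1: Path following with monitors**
>
> 1. Draw the probes. Set $A=A^\circ$, $\theta=\frac15\sqrt{\bar q/m}$ and $\mu=2/\theta^2$.
> 2. Run a *stage*, consisting of the following rounds $t=0,\dots,T-1$.
>    * Compute $y_t\in Y(A)$ by Lemma 5. Draw a fresh cover of $y_t$ and create its monitor $M_t$.
>    * If $t=0$, add all exceptional triples to $A$, using Lemma 7.
>    * If $t>0$, update at $y_t$ every monitor $M_\tau$ of this stage with $\tau<t<\tau+\ell(\tau)$. Form a list $L_t$ from their reports and from all lists $L_\tau$ with $\tau+\ell(\tau)=t$. Add to $A$ the members of $L_t$ that are exceptional for $y_t$.
> 3. Let $\hat y$ be the average of $y_0,\dots,y_{T-1}$, repaired by $2\nu$.
> 4. If $\mu\le B^{-2}$, return $\hat y$. Otherwise divide $\mu$ by $1+\theta$ and go to step 2.

**Remark 1.** Suppose $\xi$ has $m$ given atoms with given weights. Round $C$ to a dyadic grid of width $\Theta(\varepsilon)$, take $\lambda=\Theta(\varepsilon/\log n)$ in (3), and apply Lemma 2. This gives an $\varepsilon$-barycenter in time $\widetilde O(n^2\sqrt{m/\varepsilon})$ when $n$ exceeds a fixed power of $m/\varepsilon$. The bound in [1] is $\widetilde O(n^2\max\{n,m\}/\varepsilon^2)$, and the bound in [5] is $\widetilde O(mn^2/\varepsilon)$. For $m\gg1/\varepsilon$, our running time is below the number of variables in the barycenter linear program.

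*Proof of Theorem 1.* Throughout the algorithm, $1/B\le\theta\le1/5$ and $B^{-2}/2\le\mu\le2B^2$. In particular, $5\nu\le\mu\theta^2$. The number of stages is $O(\theta^{-1}\log B)$ and is at most $B^2$.

**Step 1: each constraint is substantially violated at most once.** Say that $e$ is *examined* in round $t$ if $t=0$ or $e\in L_t$. Suppose $s_e(y_t)<-\nu$. Then $e\notin A$ at the start of round $t$. We claim that $e$ is examined in that round.

If not, let $\tau<t$ be the last round in which it was examined. Then $t<\tau+\ell(\tau)$, since otherwise $e$ would have been copied to a later list and examined again. As $e$ was not added to $A$, it was not exceptional for $y_\tau$. So $s_e(y_\tau)\ge0$, and $e$ was $\rho$-covered for the least scale $\rho\ge s_e(y_\tau)$. The monitor $M_\tau$ has not reported $e$, so (P1) gives
$$s_e(y_t)\ge s_e(y_\tau)-3\rho/8.$$
The right side is positive if $\rho>\nu$, and it is at least $-\nu$ if $\rho=\nu$. This is a contradiction.

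Thus $e$ is added to $A$ in round $t$, and its slack is nonnegative in all later rounds.

**Step 2: correctness.** By Step 1, every slack at the average of the $y_t$ is at least $-\nu-1/T=-2\nu$. Hence $\hat y\in Y(\mathcal E)$. Let $A$ be the constraint set at the end of the stage. By convexity and the cost of the repair,
$$V_\mu(\mathcal E)\le f_\mu(\hat y)\le V_\mu(A)+\zeta+4\nu\le V_\mu(A)+5\nu.\tag{6}$$
Since $V_\mu(A)\le V_\mu(\mathcal E)$, in the last stage we get
$$G(\hat y)\le G^*+\tfrac12B^{-2}\log(3B^5)+5\nu\le G^*+1/B.$$
This holds for every outcome of the random choices.

**Step 3: total movement in a stage.** Let $V^{(t)}$ be the value of $V_\mu(A)$ at the start of round $t$. Every stage satisfies
$$V_\mu(\mathcal E)-V^{(0)}\le40\mu\theta^2.$$
For the first stage, the point $u=0$, $v=\mathbf 1$ is feasible and minimizes $\Psi$, while the oscillation of $G$ is at most $2=\mu\theta^2$. For later stages, use (6) and Lemma 4.

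For $t<t'$, both $y_t$ and $y_{t'}$ satisfy the constraints of round $t$. So (4) gives
$$\mu J(y_t,y_{t'})\le\tfrac12\big(V^{(t')}-V^{(t)}\big)+\zeta.$$
Call a pair of rounds *dyadic* if it has the form $(a2^b,(a+1)2^b)$. For each of the $H$ values of $b$, the differences telescope. Since $T\zeta=\nu\le\mu\theta^2$,
$$\sum_{(t,t')\text{ dyadic}}J(y_t,y_{t'})\le21H\theta^2.\tag{7}$$

**Step 4: the probes are representative.** Fix any sequence of $T$ grid points, a round $\tau$ and a scale $\rho$. Call $e$ *moved* if $|s_e(y_t)-s_e(y_\tau)|>\rho/8$ for some $t$ with $\tau<t<\tau+\ell(\tau)$. Consider two events for a random probe:

1. its triple has negative slack at $y_\tau$;
2. its triple is moved, and one of its walks is $\rho$-short at $y_\tau$.

Over all choices there are at most $2T(H+2)(1+1/\delta)^{2mnT}\le\exp(nB^8)$ such events. By Hoeffding's inequality and a union bound, with probability at least $1-2\exp(nB^8-2nh)\ge1/2$, the frequency of every event among the drawn probes is within $1/h$ of its probability.

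Condition on this outcome. Since it covers all sequences of grid points, it applies to those that the algorithm produces.

Event 1 has frequency zero, because $y_\tau\in Y(A^\circ)$. So at most $mn^2/h$ slacks are negative in any round. With Lemma 6(a), the expected number of exceptional triples in a round is at most
$$(3H+7)\,mn^2/h\le B^2n^2/h.\tag{8}$$

**Step 5: the number of reports.** Fix $\tau$ and $\rho$, and suppose that a drawn probe $\pi$ satisfies event 2. We claim that $J_\pi>10^{-8}H^{-2}$ on some dyadic pair inside $[\tau,\tau+\ell(\tau))$.

Suppose not. Every round $t$ in this interval is reached from $\tau$ by a chain of at most $H$ dyadic pairs. The short walk gives $g_\pi(y_\tau)^2\le25(\rho+\nu)\le50\rho$. By Lemma 3(a), $\phi_\pi$ changes by at most $5\cdot10^{-4}$ along the chain, so $g_\pi^2\le100\rho$ at all its points. By Lemma 3(b), the slack of the probe's triple changes in total by at most
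$$H\cdot12\cdot10^{-4}H^{-1}\cdot100\rho<\rho/8.$$
So the triple is not moved, a contradiction.

By Markov's inequality, the frequency of event 2 is at most $10^8H^2$ times the sum of $J$ over the dyadic pairs inside $[\tau,\tau+\ell(\tau))$. Each dyadic pair lies in at most $H+1$ such intervals. By (7), the frequencies sum over all $\tau$ and $\rho$ to $O(H^5\theta^2)$.

Given that its triple is $\rho$-linked, a random probe has a $\rho$-short walk with probability at least $1-1/e>1/2$. So the number of triples that are both moved and linked is at most $2mn^2$ times the probability of event 2.

By (P2), the number of reports of $M_\tau$ at scale $\rho$ is at most twice the number of moved $\rho$-covered triples. Lemma 6(b) bounds the number of covered triples that are not linked. The expected number of reports in a stage is therefore
$$O\big(H^5\theta^2+TH/h\big)\,mn^2=\widetilde O(\theta^2mn^2).\tag{9}$$

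**Step 6: running time.** An entry of $L_\tau$ is copied only to $L_{\tau+\ell(\tau)}$, and the value of $\ell$ at least doubles with each copy. So each report produces at most $H$ list entries, and each entry is tested in time $O(H)$. By Lemma 7, (8) and (9), listing and testing cost
$$\widetilde O\big(\theta^{-1}(\bar qn^2+\theta^2mn^2)\big)=\widetilde O\big(n^2\sqrt{m\bar q}\big)$$
in expectation over all stages.

There are at most $B^7$ rounds in total. By (8), the final constraint set has expected size at most $6nh^9+B^9n^2/h$. All calls to Lemma 5 thus take expected time at most
$$B^{K_1+7}\big(7nh^9+B^9n^2/h\big)=nB^{O(1)}+n^2.$$
The remaining work on probes, covers and monitors is $nB^{O(1)}$. For $K_0$ large enough, all these terms are $O(n^2)$.

Finally, restart with new probes whenever the time exceeds twice the resulting bound. Each attempt finishes with probability at least $1/4$. ∎

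### 3.3 General distributions

We can now state the main result.

**Theorem 2.** *There is an absolute constant $K$ such that the following holds whenever $n\ge\varepsilon^{-K}$. For every cost matrix with entries in $[0,1]$ and every distribution of $\xi$ on $\Delta^n$, Algorithm 2 returns an $\varepsilon$-barycenter with probability at least $1-\sigma$. It uses*
$$O\Big(\frac{\log n\,\log(1/\sigma)}{\varepsilon^2}\Big)\ \text{ samples and }\ \widetilde O\Big(\frac{n^2}{\varepsilon^{3/2}}\Big)\ \text{ expected word RAM time.}$$
*If $C$ has only $q$ distinct entries, the time is also $\widetilde O(n^2\sqrt q/\varepsilon)$.*

> **Algorithm 2: Population barycenter**
>
> 1. Let $\eta\in(\varepsilon/18,\varepsilon/9]$ be a power of two, and round $C$ down to multiples of $\eta$. Set $\lambda=\eta/\log n$, $m=\lceil2\eta^{-2}\log n\rceil$ and $P=\lceil\log_2(2/\sigma)\rceil$. Let $B$ be the least power of two that is at least $2/(\lambda\eta^2)$.
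> 2. Repeat $P$ times: draw $m$ measures, run Algorithm 1 on (3) with equal weights, and keep $r(y)$ as a candidate.
> 3. Draw $P$ further batches of $m$ measures. For each candidate $r$ and each batch, run Algorithm 1 on $G(y)=\frac1m\sum_k(\langle v_k,c_k\rangle-\langle u_k,r\rangle)$.
> 4. Return the candidate with the smallest average of $-G(y)$ over these batches.

**Remark 2.** The amortized time per sample is $\widetilde O(n^2\sqrt\varepsilon)$. For constant $\sigma$, the sample size has the same order as in stochastic mirror descent.

*Proof of Theorem 2.* We have $B=O(\varepsilon^{-3}\log n)$, so the standing assumptions hold if $K$ is large enough. Rounding lowers $F$ by an amount between $0$ and $\eta$. It therefore suffices to reach accuracy $8\eta$ for the rounded cost.

By Lemma 1, the exact regularized minimizer of a batch has expected excess at most $2\eta$. Its excess is thus at most $4\eta$ with probability at least $1/2$. By Theorem 1 and Lemma 2, the candidate lies within $\ell_1$ distance $\eta$ of it. So, except with probability $2^{-P}$, some candidate has excess at most $5\eta$.

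In step 3, formula (1) gives $-G^*=\frac1m\sum_k\mathcal W(r,c_k)$, and $-G(y)$ underestimates this by at most $\eta$. By Hoeffding's inequality, the empirical means of all candidates are within $\eta$ of their expectations, except with probability $2Pe^{-2Pm\eta^2}\le2^{-P}$. The selected candidate then has excess at most $5\eta+3\eta$. The total failure probability is at most $2\cdot2^{-P}\le\sigma$.

The algorithm draws $2Pm$ measures and calls Algorithm 1 exactly $P+P^2$ times. The rounded matrix has at most $1/\eta+1$ distinct entries, and no more than the original matrix has. Theorem 1 gives both time bounds. ∎

### 3.4 The arithmetic model

In the arithmetic model we obtain a better exponent over an explicit range of accuracies. We use the following result of Assadi, Jambulapati, Jin, Sidford and Tian, which builds on area convexity [19, 20].

**Fact** ([12], Theorem 5 and the description of its iterates in Sections 1.3 and 3). *Let $\mathbf A$ have $p$ columns and rows of $\ell_1$ norm $O(1)$. The problem of minimizing $\langle\mathbf c,x\rangle+\|\mathbf A^\top x-\mathbf b\|_1$ over the simplex can be solved to additive accuracy $\beta$, together with its value, in $\widetilde O(1/\beta)$ steps. The hidden factors are logarithmic in the dimensions, $\|\mathbf b\|_1$ and $1/\beta$. The solution is an average of vectors*
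$$x\propto\exp(\mathbf Av+|\mathbf A|u+\tau\mathbf c),\qquad u,v\in\mathbb R^p,\ \tau\in\mathbb R,$$
*where $\exp$ and $|\cdot|$ act entrywise. A step evaluates the normalizing constant, $\mathbf A^\top x$, $|\mathbf A|^\top x$ and $\langle\mathbf c,x\rangle$ for one such vector, and performs $O(p)$ other operations.*

Extend the transport cost to all $r\in\mathbb R^n$ by
$$\overline{\mathcal W}(r,c)=\min_{X\ge0}\ \langle C,X\rangle+4\|X\mathbf 1-r\|_1+4\|X^\top\mathbf 1-c\|_1.$$
This function is convex and $4$-Lipschitz in $r$. Write $r_+$ and $r_-$ for the positive and negative parts of $r$. Let $\Pi r=r_+/\|r_+\|_1$, or any point of $\Delta^n$ if $r_+=0$.

**Theorem 3.** *For all $n$ and $\varepsilon$, every cost matrix with entries in $[0,1]$ and every distribution of $\xi$, an $\varepsilon$-barycenter can be computed with probability at least $1-\sigma$ from $\widetilde O(\varepsilon^{-2})$ samples in*
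$$\widetilde O\big(\varepsilon^{-1}\,\mathrm{MM}(n,\lceil\varepsilon^{-2}\rceil)\big)$$
*arithmetic operations. This is $n^{2+o(1)}\varepsilon^{-1}\log^{O(1)}(2/\sigma)$ for $\varepsilon\ge n^{-0.16}$. For all $\varepsilon$, it is $\widetilde O(n^2\varepsilon^{-1.744}+n^{1.372}\varepsilon^{-3})$.*

> **Algorithm 3: Localization (one candidate)**
>
> 1. Set $\eta=\varepsilon/9$, $S=\lceil\log_2(4/\eta)\rceil$, $\lambda=\eta/(S\log2n)$, $m=\lceil32S/(\lambda\eta)\rceil$ and $r_0=0$.
> 2. For $t=0,\dots,S-1$:
>    * Draw $m$ fresh measures. For $z=(z^+,z^-)\in\Delta^{2n}$, write $Q_t(z)=r_t+2^{-t}(z^+-z^-)$.
>    * Find a $\lambda/8$-minimizer $\tilde z$ of $\frac1m\sum_k\overline{\mathcal W}(Q_t(z),c_k)+\lambda d(z)$. Set $r_{t+1}=Q_t(\tilde z)$.
> 3. Return $\Pi r_S$.

**Remark 3.** The last bound of Theorem 3 improves on $n^2/\varepsilon^2$ by a power of $1/\varepsilon$ for all $\varepsilon\ge n^{-0.62}$. The matrices being multiplied can have entries of magnitude $\exp(\pm\widetilde O(1/\varepsilon))$, and fast multiplication uses subtraction. A direct word RAM implementation could therefore lose a factor $1/\varepsilon$. This is why Theorem 2 needs a different method.

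*Proof of Theorem 3.* **Step 1: the extension.** We claim that
$$\mathcal W(\Pi r,c)\le\overline{\mathcal W}(r,c),\quad\text{with equality for }r\in\Delta^n.\tag{10}$$
Given $X\ge0$, put $a=\|X\mathbf 1-r\|_1$ and $b=\|X^\top\mathbf 1-c\|_1$. Then
$$\|r-\Pi r\|_1\le2\|r_-\|_1+|\langle\mathbf 1,r\rangle-1|\le3a+b.$$
By (1),
$$\mathcal W(\Pi r,c)\le\langle C,X\rangle+\|X\mathbf 1-\Pi r\|_1+b\le\langle C,X\rangle+4a+2b.$$
This proves the inequality. For $r\in\Delta^n$, an optimal transport plan gives the reverse inequality.

**Step 2: accuracy.** The image of $Q_t$ is the $\ell_1$ ball of radius $2^{-t}$ around $r_t$. Let $\mathcal L_t$ be the minimum of $\mathbb E\,\overline{\mathcal W}(\cdot,\xi)$ over this ball. By (10), $\mathcal L_0\le\min F$.

Let $\hat z$ be the exact minimizer in phase $t$. Strong convexity gives $\|\tilde z-\hat z\|_1\le1/2$, so $Q_t(\hat z)$ lies in the next ball. Lemma 1, applied conditionally on $r_t$, gives
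$$\mathbb E\,\mathcal L_{t+1}\le\mathbb E\,\mathcal L_t+\lambda\log2n+\frac{32}{\lambda m}\le\mathbb E\,\mathcal L_t+\frac{2\eta}S.$$
Using (10) again,
$$\mathbb E\,F(\Pi r_S)\le\mathbb E\,\mathcal L_S+4\cdot2^{-S}\le\min F+3\eta.$$

**Step 3: reduction of a phase to the Fact.** Let $\varphi$ be the maximum of the tangents to $x\log x$ at the points $1,\frac89,(\frac89)^2,\dots$, stopping at the first point below $1/(64n)$. The tangent at $a$ has error at most $(x-a)^2/a$. Hence
$$0\le x\log x-\varphi(x)\le\frac x{64}+\frac1{64n}\qquad\text{on }[0,1].$$
So $\sum_i\varphi(z_i)$ underestimates $d(z)$ on $\Delta^{2n}$ by at most $1/16$. It suffices to make this replacement and solve to accuracy $\lambda/16$.

The slopes of $\lambda\varphi$ lie in $[-1,1]$. It is therefore an affine function plus $O(\log n)$ absolute values, with nonnegative weights of sum at most $1$. The new objective is $5$-Lipschitz in $z\ge0$. We may thus replace the constraint $\langle\mathbf 1,z\rangle=1$ by the penalty $5|\langle\mathbf 1,z\rangle-1|$ and normalize $z$ afterwards.

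For $z\in\Delta^{2n}$ we have $\|Q_t(z)\|_1\le2$. Comparison with $X=0$ shows that the optimal matrices $X_k$ in $\overline{\mathcal W}$ have mass at most $4$. After adding one dummy coordinate, we may restrict
$$x=\tfrac15(X_1/m,\dots,X_m/m,z)$$
to a simplex.

Up to an additive constant, the objective now has the form in the Fact, with $p=2mn+O(n\log n)$. All rows of $\mathbf A$ have $\ell_1$ norm $O(1)$. In particular, a coordinate of $z$ occurs in $m$ marginal penalties, each of weight $O(1/m)$.

**Step 4: cost of a step.** The row of $\mathbf A$ for the coordinate $(k,i,j)$ has just two nonzero entries, both equal to a fixed constant. They lie in the columns for the $i$-th row sum and the $j$-th column sum of $X_k$. The corresponding entry of $\mathbf c$ is $5C_{ij}$. Before normalization, these coordinates of every iterate therefore have the form
$$a_{ki}\,e^{5\tau C_{ij}}\,b_{kj},$$
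with the same $\tau$ for all $k$. All row sums, column sums and transport costs follow from three products of an $n\times n$ matrix with an $n\times m$ matrix. The other $2n+1$ coordinates, and their running average, are kept explicitly. A phase thus costs $\widetilde O(\mathrm{MM}(n,m)/\varepsilon)$, where $m=\widetilde O(\varepsilon^{-2})$.

**Step 5: confidence.** Generate $P=\lceil\log_2(2/\sigma)\rceil$ independent candidates. Except with probability $2^{-P}$, one of them has excess at most $6\eta$.

Evaluate each candidate $r$ on $P$ fresh batches to accuracy $\eta$. For this, use Steps 3 and 4 with $Q_t(z)$ replaced by the constant $r$ and without the entropy term. By (10), this computes the average of $\mathcal W(r,c_k)$, with a one-sided error of at most $\eta$. As in the proof of Theorem 2, selecting the smallest estimate loses at most $3\eta$, except with probability $2^{-P}$. The total excess is at most $9\eta=\varepsilon$.

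The explicit bounds follow from (M2). ∎

## 4 Conclusion

The population barycenter problem does not require a pass over the cost matrix for every sample. When $n$ is polynomially larger than $1/\varepsilon$, the total complexity drops from $\widetilde O(n^2/\varepsilon^2)$ to $\widetilde O(n^2/\varepsilon^{3/2})$ on the word RAM, and to $n^{2+o(1)}/\varepsilon$ in the arithmetic model. The kernel and positivity assumptions of [1] are not needed.

These results are asymptotic, and we report no experiments. Both methods rely on fast matrix multiplication, and the constant $K$ in Theorem 2 is large and has not been optimized. We claim no improvement over mirror descent for $\varepsilon<n^{-0.62}$, and we prove no matching lower bound on the running time.

Better matrix multiplication bounds, such as the exponent $9/4$ announced in [21], widen the range in which Theorem 3 gives an improvement. It would be interesting to know whether the recent algorithm for selected entries of thin matrix products [22] can speed up Lemma 7, and whether $\widetilde O(n^2/\varepsilon)$ time is attainable on the word RAM for all cost matrices.

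## References

1. D. Tiapkin, A. Gasnikov, P. Dvurechensky. Stochastic saddle-point optimization for the Wasserstein barycenter problem. arXiv:2006.06763.
2. A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19(4), 2009.
3. D. Dvinskikh. Stochastic approximation versus sample average approximation for Wasserstein barycenters. arXiv:2001.07697.
4. J. van den Brand, Y. T. Lee, D. Nanongkai, R. Peng, T. Saranurak, A. Sidford, Z. Song, D. Wang. Bipartite matching in nearly-linear time on moderately dense graphs. FOCS 2020. arXiv:2009.01802.
5. D. Dvinskikh, D. Tiapkin. Improved complexity bounds in Wasserstein barycenter problem. AISTATS 2021. arXiv:2010.04677.
6. M. Cuturi. Sinkhorn distances: lightspeed computation of optimal transport. NIPS 2013.
7. Y. P. Liu. On approximate fully-dynamic matching and online matrix-vector multiplication. arXiv:2403.02582.
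8. A. Bernstein, J. Chen. From unweighted to weighted dynamic matching in non-bipartite graphs: a low-loss reduction. arXiv:2510.19049.
9. K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42(2), 1995.
10. S. Assadi. A simple $(1-\varepsilon)$-approximation semi-streaming algorithm for maximum (weighted) matching. SOSA 2024.
11. M. B. Cohen, Y. T. Lee, Z. Song. Solving linear programs in the current matrix multiplication time. STOC 2019.
12. S. Assadi, A. Jambulapati, Y. Jin, A. Sidford, K. Tian. Semi-streaming bipartite matching in fewer passes and optimal space. SODA 2022. arXiv:2011.03495.
13. V. Feldman, T. Koren, K. Talwar. Private stochastic convex optimization: optimal rates in linear time. STOC 2020.
14. O. Bousquet, A. Elisseeff. Stability and generalization. *J. Mach. Learn. Res.* 2, 2002.
15. D. Coppersmith. Rapid multiplication of rectangular matrices. *SIAM J. Comput.* 11(3), 1982.
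16. R. Williams. Nonuniform ACC circuit lower bounds. *J. ACM* 61(1), 2014.
17. V. Vassilevska Williams, Y. Xu, Z. Xu, R. Zhou. New bounds for matrix multiplication: from alpha to omega. SODA 2024.
18. M. Jaggi. Revisiting Frank–Wolfe: projection-free sparse convex optimization. ICML 2013.
19. J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. STOC 2017.
20. A. Jambulapati, A. Sidford, K. Tian. A direct $\widetilde O(1/\varepsilon)$ iteration parallel algorithm for optimal transport. NeurIPS 2019.
21. OpenAI. An upper bound of 9/4 for the matrix multiplication exponent. Preprint, github.com/openai/math, 2026.
22. J. Alman, V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783.
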